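\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cY}{\mathcal{Y}}

\begin{document}

\title{Strict Saddles Can Attract Hybrid Random/Greedy Parallel Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The method HyFLEXA of Daneshmand, Facchinei, Kungurtsev, and Scutari draws a random pool of blocks and updates those whose optimality error is at least a fraction $\sigma$ of the largest in the pool. We show that its almost sure stationarity guarantee cannot be raised to second order. We work with smooth unconstrained problems in $N\ge3$ scalar blocks, gradient updates, vanishing nonsummable step-sizes, and any i.i.d.\ proper sampling that can draw two blocks together. For every $\sigma\in(0,1)$, an open set of Hessians gives strict saddles that attract an open set of starting points with probability close to one, provided the step-sizes are square-summable or $O(1/\log k)$, with a small enough constant. For odd $N$, some of these saddles are avoided from almost every start by both parent rules, $\sigma=0$ and $\sigma=1$. We also prove a converse. Suppose in addition that the step-sizes are nonincreasing, and that the empty pool and each singleton have positive probability. Then strict saddles with generic Hessian are almost surely avoided \emph{if and only if} $\sigma\in\{0,1\}$ or the step-sizes are not $O(1/\log k)$. Under the same assumptions, selecting by rank instead of by threshold restores avoidance.
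\end{abstract}

\section{Introduction}

We study block methods for the problem
\begin{equation}\label{problem}
\min_{x\in\R^N}F(x),
\end{equation}
with $F$ smooth and nonconvex. In \cite{DFKS}, Daneshmand, Facchinei, Kungurtsev, and Scutari combined random sampling \cite{RT} with greedy selection \cite{FSS}, in a composite setting that includes \eqref{problem}. In the version they implemented, a pool of blocks is drawn at random, and a block in the pool is updated when its optimality error is at least $\sigma$ times the largest one there. The value $\sigma=0$ gives a pure random method, and $\sigma=1$ a greedy choice within the pool. Their hybrid experiments use $0.01\le\sigma\le0.5$. For coercive $F$ and square-summable, nonsummable step-sizes, \cite[Th.~3]{DFKS} states that every limit point is stationary with probability one.

For a nonconvex problem, the natural next step is to exclude strict saddles as limits. Two lines of work suggest that this should be possible.

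\noindent\texttt{Random starting points}: Gradient descent and cyclic block descent avoid strict saddles from almost every start \cite{Lee,Song}. For gradient descent this remains true with vanishing step-sizes \cite{PPW,MB}.

\noindent\texttt{Random updates}: Sufficiently rich noise drives stochastic approximation away from unstable points \cite{Pem}; see \cite{Qiu} for recent work under weaker assumptions. The results closest to our setting are those of Chen, Li, and Lu \cite{CLL} and of Chen, Li, and Li \cite{CLLi}. They prove saddle avoidance for randomized coordinate descent, with random and with fixed step-sizes, respectively. In both papers the coordinate is drawn independently of the iterate.

HyFLEXA has both sources of randomness available, and with small steps it decreases $F$ at every iteration. Nevertheless the improvement is impossible. For scalar blocks, gradient updates, i.i.d.\ pools, and $N\ge3$, we establish the following.
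\begin{enumerate}
\item For every $\sigma\in(0,1)$ and every proper sampling that can draw two blocks together, some strict saddles attract the method under small step-sizes of the kind used in \cite{DFKS}. Their Hessians fill an open set, and their index can be any even number between $2$ and $N-1$ (Theorem~\ref{th:trap}).
\item For odd $N$, the hybrid can converge with high probability, from all of a prescribed ball, to a saddle that both $\sigma=0$ and $\sigma=1$ avoid from almost every start (Theorem~\ref{th:parents}).
\item Suppose also that every pool of size at most one can occur and that the step-sizes $\gamma^k$ are nonincreasing. Then generic strict saddles are avoided exactly when $\sigma\in\{0,1\}$ or $\limsup_k\gamma^k\log k=\infty$. A rule that keeps a fixed number of the best sampled blocks avoids them as well (Theorem~\ref{th:avoid} and Corollary~\ref{cor}).
\end{enumerate}

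We now place these results in context.

\noindent\texttt{Results 1 and 2}: Stochastic methods are known to be attracted to nonminimizers by other mechanisms. These include multiplicative noise with a constant step-size \cite{Ziyin}, and vanishing step-sizes on nonsmooth objectives \cite{LiHu,Li}. Here the objective is quadratic near the saddle, every update is a descent step, and the attraction is already present in the mean flow. The threshold acts as a relay that holds the iterates on a ridge of $F$. Stabilization by a relay is classical in sliding mode control \cite{Utkin}. What we show is that a symmetric indefinite Hessian can realize it, for every threshold and every sampling as above. The probabilistic estimate is of a standard type \cite{Benaim}.

\noindent\texttt{Result 3}: We claim no novelty for avoidance at $\sigma=0$, which is close to \cite{CLL,CLLi}. The main case is $\sigma=1$, where the iteration map is discontinuous and stable manifold theorems do not apply. We replace them with an inequality for paths that follow finitely many directions in an indefinite inner product space (Lemma~\ref{lem:path}). Its proof adapts an induction on dimension that is familiar from products of Euclidean projections \cite{Mesh,GT}. The scale $1/\log k$ arises for the same reason as in simulated annealing \cite{Hajek}: an escape needs about $1/\gamma^k$ unlikely draws in a row.

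Section~\ref{sec:pre} fixes the setting, and Section~\ref{sec:main} states the algorithm and the results. Section~\ref{sec:ex} works out an example in three variables, and Section~\ref{sec:conc} concludes. The theorems are proved in the Appendix.

\section{Problem Definition and Preliminaries}\label{sec:pre}

We specialize \cite{DFKS} to scalar blocks, no constraints, no nonsmooth term, and exact subproblem solutions. We use the linearized approximation of $F$ with unit proximal weights. The best response of block $i$ at $x$ is then $x_i-\partial_iF(x)$, and its optimality error is $|\partial_iF(x)|$.

Norms are Euclidean or spectral. The coordinate vectors are $e_i$, and $E_i\triangleq e_ie_i^T$. The pool at iteration $k$ is $\cS^k\subseteq\{1,\dots,N\}$, and the step-size is $\gamma^k$.

\noindent\textbf{Assumptions.} The following hold throughout.
\begin{description}
\item[\rm(A1)] $F$ is $C^2$, $\nabla F$ is $L$-Lipschitz, and $\gamma^kL<1$ for all $k$.
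\item[\rm(A2)] The pools are i.i.d., and the sampling is proper: $p_i\triangleq\PP(i\in\cS^k)>0$ for all $i$.
\item[\rm(A3)] $\gamma^k\in(0,1]$, $\gamma^k\to0$, and $\sum_k\gamma^k=\infty$.
\end{description}

\noindent\textbf{Samplings.} A sampling is \emph{parallel} if $\PP(|\cS^k|\ge2)>0$. This covers every rule listed in \cite{DFKS}, except when it reduces to sequential sampling. A sampling is \emph{rich} if the empty set and every singleton have positive probability. Drawing each block independently, with a probability in $(0,1)$, is both parallel and rich.

\noindent\textbf{Saddles.} The \emph{index} of a symmetric matrix is its number of negative eigenvalues. A stationary point $x^*$ is a \emph{strict saddle} if $\nabla^2F(x^*)$ has positive index. It is \emph{nondegenerate} if $\nabla^2F(x^*)$ is nonsingular. ``Null'' refers to Lebesgue measure.

\noindent\textbf{Selection rules.} Given a gradient $y$ and a pool $\cS$, we consider two ways to choose $\hat\cS\subseteq\cS$.
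\begin{itemize}
\item The \emph{threshold rule} of \cite[Sec.~IV]{DFKS} keeps the $i\in\cS$ with $|y_i|\ge\sigma\max_{j\in\cS}|y_j|$.
\item The \emph{rank rule} with parameter $r\in\{1,\dots,N\}$ keeps the $\min\{r,|\cS|\}$ indices of $\cS$ with the largest $|y_i|$. Ties go to the smaller index.
\end{itemize}
The threshold $\sigma=0$ is the rank rule with $r=N$. The threshold $\sigma=1$ is the rank rule with $r=1$ except at ties, and we let $\sigma=1$ denote that rank rule.

\section{Algorithmic Framework and Main Results}\label{sec:main}

In this setting HyFLEXA takes the following form.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1: HyFLEXA with gradient updates}
\smallskip\hrule\smallskip
\noindent\textbf{Data}: $x^0\in\R^N$, $\{\gamma^k\}$, a sampling, and a selection rule. For $k=0,1,\dots$:

\texttt{(S.1)}: Draw the pool $\cS^k$.

\texttt{(S.2)}: Apply the rule to $y^k\triangleq\nabla F(x^k)$ and $\cS^k$ to obtain $\hat\cS^k$. Let $P^k\triangleq\sum_{i\in\hat\cS^k}E_i$.

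\texttt{(S.3)}: Set $x^{k+1}=x^k-\gamma^kP^ky^k$.
\smallskip\hrule\medskip

An empty pool leaves the iterate unchanged. By A1,
\begin{equation}\label{basic}
F(x^{k+1})\le F(x^k),\qquad\|y^{k+1}-y^k\|\le\gamma^kL\|y^k\|.
\end{equation}
In particular, a run from a nonstationary point never lands on a stationary one.

\begin{theorem}\label{th:trap}
Let $N\ge3$, let the sampling be parallel, and use a threshold $\sigma\in(0,1)$. Let $\nu$ be even, with $2\le\nu\le N-1$. There exist a nonempty bounded open set $\mathcal A$ of nonsingular symmetric matrices of index $\nu$, a nonempty open cone $\mathcal C\subset\R^N$, and for each $\delta>0$ a number $\eta>0$, with the following property. Suppose that
\begin{equation}\label{small}
\sum_k(\gamma^k)^2\le\eta\qquad\text{or}\qquad\gamma^k\le\frac{\eta}{\log(k+2)}\ \text{ for all }k.
\end{equation}
If $x^*$ is stationary and $\nabla^2F(x^*)\in\mathcal A$, then
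\[
\PP(x^k\to x^*)\ge1-\delta
\]
for every $x^0$ sufficiently close to $x^*$ with $\nabla F(x^0)\in\mathcal C$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:trap}.\end{proof}

These starting points form a nonempty open set, because $\nabla F$ is a local diffeomorphism at $x^*$. The size of $\eta$ is only a matter of scale: a run on $tF$ with steps $\gamma^k$ is a run on $F$ with steps $t\gamma^k$. The next theorem uses this to handle given step-sizes and given starting points.

\begin{theorem}\label{th:parents}
Let $N\ge3$ be odd, let the sampling be parallel, and let $\sigma\in(0,1)$. Suppose that $\sum_k(\gamma^k)^2<\infty$ or $\gamma^k=O(1/\log k)$. For every ball $\mathcal B\subset\R^N$ and every $\delta>0$, there is a coercive $C^\infty$ function $F$ satisfying A1, with a nondegenerate saddle $x^*$ of index $N-1$, such that:
\begin{description}
\item[\rm i)] every other stationary point has a lower value than $x^*$;
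\item[\rm ii)] with threshold $\sigma$, $\PP(x^k\to x^*)\ge1-\delta$ for every $x^0\in\mathcal B$;
\item[\rm iii)] with threshold $0$ or $1$, and for any fixed sequence of pools, the set of $x^0\in\R^N$ for which $x^k\to x^*$ is null.
\end{description}
\end{theorem}
\begin{proof}See Appendix~\ref{app:parents}.\end{proof}

Taking full pools in iii) shows that the deterministic greedy method also avoids this saddle. We turn to the converse. Call an instance of Algorithm~1 \emph{generically safe} if there is a null set $\mathcal Z$ of symmetric matrices with the following property: for every $F$ satisfying A1 and every nonstationary $x^0$, the probability of converging to a strict saddle whose Hessian lies outside $\mathcal Z$ is zero.

\begin{theorem}\label{th:avoid}
Let the sampling be rich and the step-sizes nonincreasing. Algorithm~1 is generically safe in each of the following cases:
\begin{description}
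\item[\rm(a)] it uses a rank rule;
\item[\rm(b)] it uses any threshold, and $\limsup_k\gamma^k\log k=\infty$.
\end{description}
\end{theorem}
\begin{proof}See Appendix~\ref{app:avoid}.\end{proof}

\begin{corollary}\label{cor}
Let $N\ge3$, let the sampling be rich and parallel, and let the step-sizes be nonincreasing. Algorithm~1 with threshold $\sigma\in[0,1]$ is generically safe if and only if
\[
\sigma\in\{0,1\}\qquad\text{or}\qquad\limsup_k\gamma^k\log k=\infty.
\]
\end{corollary}
\begin{proof}
Sufficiency is Theorem~\ref{th:avoid}. If both conditions fail, take $t>0$ so small that $\{t\gamma^k\}$ satisfies \eqref{small} for $\delta=1/2$, and $t\|A\|<1$ on $\mathcal A$. Theorem~\ref{th:trap} then gives convergence to the saddle of $F(x)=tx^TAx/2$ with positive probability, for every $A\in\mathcal A$. No null set contains $t\mathcal A$.
\end{proof}

\noindent\textbf{On the amount of greed.} Theorem~\ref{th:trap} allows $\sigma$ and $\PP(|\cS^k|\ge2)$ to be arbitrarily small. It therefore covers methods that take a plain random coordinate step in all but an arbitrarily small fraction of the iterations.

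\noindent\textbf{On the step-sizes.} A nonincreasing square-summable sequence is $O(k^{-1/2})$. Hence, for every nonincreasing sequence allowed in \cite{DFKS}, the safe thresholds in Corollary~\ref{cor} are exactly $0$ and $1$. The recursion $\gamma^{k+1}=\gamma^k(1-\theta\gamma^k)$ proposed there has $\sum_k(\gamma^k)^2=\gamma^0/\theta$, so it satisfies \eqref{small} when $\gamma^0\le\theta\eta$.

\section{A Numerical Example}\label{sec:ex}

The mechanism can be checked by hand in three variables. Take $\sigma=1/2$. Let the pool be a uniformly random pair, or let each block be drawn independently with probability $1/2$. For small $\lambda>0$, let $F(x)=x^TAx/2$ with
\[
A=\lambda\bar y\bar y^T-M,\qquad
\bar y=\begin{pmatrix}4\\2\\3\end{pmatrix},\qquad
M=\begin{pmatrix}45&12&-66\\12&4&-18\\-66&-18&97\end{pmatrix}.
\]
The matrix $M$ is positive semidefinite, and its kernel is spanned by $(8,3,6)^T$. So $F$ has a ridge that descends slowly to the origin and falls away in both transverse directions.

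When the gradient is near $\bar y$, the rule can only discard block $2$. It does so when block $1$ is in the pool and $w\triangleq2y_2-y_1$ is negative. Set $\ell\triangleq12y_1-27y_2+2y_3$, so that $w=\ell=0$ is the line through $\bar y$. At $\lambda=0$, and after a constant rescaling of time, the mean flow for either sampling is
\[
\dot y=M\,\big(4y_1,\ (3+\operatorname{sign}w)\,y_2,\ 4y_3\big)^T.
\]
This gives
\[
\dot w=60\ell+804w-4y_2\operatorname{sign}w,\qquad\dot\ell=-224\ell-3024w.
\]
Without the sign term, both eigenvalues of this system are positive and the ridge repels. With it, small values of $w$ are driven to zero, after which $\dot\ell=-224\ell$. Thus the ridge attracts. A small $\lambda>0$ preserves the attraction and moves the iterates along the ridge to the saddle.

\section{Conclusions}\label{sec:conc}

The stationarity guarantee of HyFLEXA cannot be improved to saddle avoidance, even with a random start. For rich parallel samplings and nonincreasing step-sizes, we identified the thresholds and step-sizes responsible, and showed that selection by rank removes the difficulty at generic saddles.

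The examples are worst-case. Their basins may be narrow, and we make no claim about how often they arise in applications. We leave open whether saddles of odd index can attract the method when $0<\sigma<1$, and how far Theorem~\ref{th:avoid} extends to pools of fixed size.

\appendix

We first collect the properties of the two selection rules, and then prove the theorems.

\subsection{On the threshold rule and its properties}\label{app:thr}

Work in the setting of Theorem~\ref{th:trap}. Relabel the blocks so that $\pi\triangleq\PP(\{1,2\}\subseteq\cS^k)>0$, and put
\[
\bar y\triangleq\Big(1,\sigma,\tfrac{1+\sigma}2,\dots,\tfrac{1+\sigma}2\Big)^T,\qquad
D\triangleq\operatorname{diag}(p_1,\,p_2-\pi/2,\,p_3,\dots,p_N).
\]
If the direction of $y$ is close to that of $\bar y$, then $y_1>y_j>\sigma y_1$ and $y_j>y_2>\sigma y_j$ for all $j\ge3$. Every sampled index is therefore kept, with one exception: index $2$ is discarded when $1$ is sampled and $y_2<\sigma y_1$. Averaging over the pool gives
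\begin{equation}\label{mean}
\EE[D^{-1}P]=I+s\kappa E_2,\qquad\kappa\triangleq\frac{\pi}{2D_{22}},
\end{equation}
where $s=1$ if $y_2\ge\sigma y_1$, and $s=-1$ otherwise. Define
\[
u\triangleq\frac{D^{1/2}\bar y}{\|D^{1/2}\bar y\|},\qquad W\triangleq u^\perp,\qquad
n\triangleq e_2-\sigma\sqrt{D_{22}/D_{11}}\,e_1,\qquad m\triangleq e_2-u_2u.
\]
Then $n,m\in W$, $n^Tm=1$, and $s\,n^TD^{1/2}y\ge0$. Since $n_3=0\ne m_3$, the vectors $n$ and $m$ are not parallel, so $\|n\|\|m\|>1$.

\begin{lemma}\label{lem:design}
There is a symmetric matrix $B_0$ with $B_0u=0$, with $\nu$ eigenvalues below $-1$ and $N-1-\nu$ eigenvalues equal to $1$, for which the following holds. For some positive definite quadratic form $\Psi$ on $W$ and some $c>0$,
\begin{equation}\label{lyap}
\nabla\Psi(z)^TB_0\big(z+s\kappa(u_2+z_2)m\big)\ge2c\,\Psi(z)
\end{equation}
for all sufficiently small $z\in W$ and all $s\in\{\pm1\}$ with $s\,n^Tz\ge0$.
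\end{lemma}
\begin{proof}
Define $\epsilon>0$ by $1+2(\nu-1)\epsilon=\|n\|\|m\|$. Let $R_1=1$, $R_i=(-1)^{i-1}\epsilon$ for $2\le i\le\nu$, and $R_{\nu+1}=0$. The numbers $\omega_i\triangleq R_i-R_{i+1}$ are nonzero and satisfy
\[
\sum_i\omega_i=1,\qquad\sum_i|\omega_i|=\|n\|\|m\|,\qquad\omega_\nu=-\epsilon.
\]
The last identity uses that $\nu$ is even. The vectors of $\R^\nu$ with entries $n_i'=(|\omega_i|\,\|n\|/\|m\|)^{1/2}$ and $m_i'=\omega_i/n_i'$ have the same Gram matrix as $n,m$. Hence there are orthonormal $f_1,\dots,f_\nu\in W$ with $n=\sum_in_i'f_i$ and $m=\sum_im_i'f_i$.

For $K>1$, set $B_0u=0$ and $B_0f_i=-K^if_i$. Let $B_0$ be the identity on the orthogonal complement $W_+$ of $u,f_1,\dots,f_\nu$. Consider
\[
h(\mu)\triangleq\sum_i\frac{\omega_iK^i}{K^i+\mu},\qquad
\beta\triangleq n^TB_0m=-\sum_i\omega_iK^i.
\]
As $K\to\infty$, we have $\beta/K^\nu\to\epsilon$ and $h(K^{j-1/2})\to R_j$ for $1\le j\le\nu$. The $R_j$ alternate in sign. So we can fix $K$ such that $\beta>0$ and $h$ has distinct positive zeros $\mu_1,\dots,\mu_{\nu-1}$.

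Define the linear forms
\[
w(z)\triangleq n^Tz,\qquad\ell_j(z)\triangleq-\sum_i\frac{n_i'\,f_i^Tz}{K^i+\mu_j}.
\]
They satisfy $\ell_j(B_0m)=h(\mu_j)=0$ and $\ell_j(B_0z)=w(z)+\mu_j\ell_j(z)$. They are also independent on the span of the $f_i$. Indeed, a linear relation gives a function $a_0-\sum_ja_j/(t+\mu_j)$ that vanishes at the $\nu$ points $t=K^i$. Its numerator has degree at most $\nu-1$, so all the coefficients vanish.

Let $z_+$ be the component of $z$ in $W_+$. Then $\Psi\triangleq w^2+\sum_j\ell_j^2+\|z_+\|^2$ is positive definite on $W$. Half the left side of \eqref{lyap} equals
\[
\kappa(u_2+z_2)\beta|w|+w\Big(n^TB_0z+\sum_j\ell_j\Big)+\sum_j\mu_j\ell_j^2+\|z_+\|^2.
\]
For small $z$, the first two terms sum to at least $\kappa u_2\beta|w|/2\ge w^2$. Take $c=\min\{1,\mu_1,\dots,\mu_{\nu-1}\}$.
\end{proof}

\subsection{On the rank rule and its properties}\label{app:rank}

Fix a rank rule, and write $H_\cS(y)\triangleq\sum_{i\in\hat\cS}y_ie_i$. Let $\cR_*$ be the set of unit vectors $\pm e_i$ and $(\pm e_i\pm e_j)/\sqrt2$, $i\ne j$. For a symmetric matrix $A$, put $Q(\xi)\triangleq\xi^TA\xi$.

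\begin{lemma}\label{lem:roots}
For all $\cS,y,y'$, the vector $H_\cS(y)-H_\cS(y')$ is a nonnegative combination of vectors $g\in\cR_*$ with $g^T(y-y')\ge0$.
\end{lemma}
\begin{proof}
An index kept for both $y$ and $y'$ contributes $(y_i-y_i')e_i$, which has the required form. The two kept sets have the same size. Their other elements can thus be paired as $(i,j)$, with $i$ kept only for $y$ and $j$ only for $y'$.

Write $y_i=sa$ and $y_j'=s'b$, with $s,s'\in\{\pm1\}$ and $a,b\ge0$. The rule gives $|y_j|\le a$ and $|y_i'|\le b$. By symmetry, assume $a\ge b$. The pair contributes
\[
y_ie_i-y_j'e_j=b(se_i-s'e_j)+(a-b)se_i.
\]
Here $(se_i-s'e_j)^T(y-y')=a+b-sy_i'-s'y_j\ge0$, and $se_i^T(y-y')\ge a-b\ge0$.
\end{proof}

Let $\cR$ be a finite set of unit vectors, and let $\eta>0$. A continuous path $\xi:[a,b]\to\R^N$ is \emph{$\eta$-admissible} for $\cR$ if
\[
\dot\xi(t)=-\sum_{g\in\cR}\alpha_g(t)\,g,
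\]
where the $\alpha_g$ are nonnegative step functions, and $\alpha_g(t)>0$ only if $g^TA\xi(t)\ge-\eta$. The error term in the next lemma does not depend on the length of the path.

\begin{lemma}\label{lem:path}
Suppose that $Q$ is nondegenerate on the span of each subset of $\cR$. There are $c,C>0$, depending only on $A$ and $\cR$, such that every $\eta$-admissible path satisfies
\[
Q(\xi(b))-Q(\xi(a))\le-c\|\xi(b)-\xi(a)\|^2+C\eta^2.
\]
\end{lemma}
\begin{proof}
We use induction on the dimension of $V\triangleq\operatorname{span}\cR$; dimension zero is trivial. Normalize $\|A\|=1$. The component of $\xi$ that is $A$-orthogonal to $V$ is constant, and affects neither admissibility nor the inequality. So assume that $\xi$ lies in $V$. Let $c_0\le1$ and $C_0$ be constants valid for all subsets of $\cR$ that do not span $V$.

For a subset that spans $V$, the maximum of $|g^TAv|$ over the subset is a norm on $V$. Hence there is $\kappa>0$ such that, for every nonzero $v\in V$, the set
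\[
\cR_v\triangleq\{g\in\cR:|g^TAv|\le\kappa\|v\|\}
\]
does not span $V$. Put $\theta\triangleq\kappa/(2C_0+3)$, and choose $K>2/\kappa$ with $K^2\ge8C_0/(c_0\theta^2)$.

\emph{Step 1: a local bound.} Suppose that $v=\xi(t_0)$ has norm $\rho\ge K\eta$. Define
\[
p(t)\triangleq-\int_{t_0}^t\sum_{g\notin\cR_v}\alpha_g\,g,\qquad
\ell(t)\triangleq\int_{t_0}^t\sum_{g\notin\cR_v}\alpha_g.
\]
The \emph{leg} from $t_0$ ends when $\max\{\|\xi(t)-v\|,\ell(t)\}$ first reaches $\theta\rho$, in which case it is \emph{complete}. Otherwise it ends at $b$.

On the leg, for $g\notin\cR_v$, the number $g^TA\xi$ has constant sign and modulus at least $\kappa\rho/2>\eta$. If $g$ is used, this sign is positive. Therefore $p^TA\xi\le-\kappa\rho\ell/2$ and $\|p\|\le\ell$. The path $\xi-p$ is $(\eta+\ell(t))$-admissible for $\cR_v$ on $[t_0,t]$. Since $Q(\xi)=Q(\xi-p)+2p^TA\xi-Q(p)$, the induction hypothesis gives, at each time of the leg,
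\begin{align}
Q(\xi)-Q(v)&\le-c_0\|\xi-p-v\|^2+C_0(\eta+\ell)^2-\kappa\rho\ell+\ell^2\nonumber\\
&\le-\tfrac{c_0}2\big(\|\xi-v\|^2+\ell^2\big)+2C_0\eta^2.\label{leg}
\end{align}
The second line uses $\kappa\rho\ell\ge(2C_0+3)\ell^2$. By the choice of $K$, a complete leg decreases $Q$ by at least $c_0\theta^2\rho^2/4$.

\emph{Step 2: $Q$ increases by at most $C_1\eta^2$ on any subinterval.} An interval on which $\|\xi\|\ge K\eta$ splits into complete legs and at most one incomplete leg. There are finitely many legs, because each complete one uses at least $\theta K\eta$ of $\int\sum_g\alpha_g$. On such an interval the increase is at most $2C_0\eta^2$. Between the first and last visits to the ball $\|\xi\|\le K\eta$, the increase is at most $2K^2\eta^2$. So $C_1=4C_0+2K^2$ works.

\emph{Step 3: conclusion.} Let $d=\|\xi(b)-\xi(a)\|$. If $d<4K\eta$, the claim follows from Step 2 by enlarging $C$. Otherwise there is $t_0$ with $\|\xi(t_0)\|\ge d/4$ and $\|\xi(b)-\xi(t_0)\|\ge d/2$. Indeed, take $t_0=a$ if $\|\xi(a)\|\ge d/4$, and otherwise take a time at which $\|\xi-\xi(a)\|=d/2$.

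If the leg from $t_0$ is complete, it decreases $Q$ by at least $c_0\theta^2d^2/64$. If it ends at $b$, then by \eqref{leg} it changes $Q$ by at most $-c_0d^2/8+2C_0\eta^2$. Apply Step 2 before and after this leg.
\end{proof}

In the rest of this subsection, $0$ is a stationary point, $A=\nabla^2F(0)$, and the step-sizes are nonincreasing. Let $\mathcal Z_0$ be the set of symmetric matrices that are degenerate on the span of some subset of $\cR_*$. It is a finite union of zero sets of nonzero polynomials, hence null. It contains all singular symmetric matrices.

\begin{lemma}\label{lem:two}
Let $A\notin\mathcal Z_0$. There are a ball $U$ centered at $0$ and a constant $K$ such that the following holds for all large $k$. If two runs start at iteration $k$ from $x$ and $\tilde x$, use the same pools, stay in $U$, and converge to $0$, then
\[
Q(x-\tilde x)\ge-K(\gamma^k)^2\big(\|x\|^2+\|\tilde x\|^2\big).
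\]
\end{lemma}
\begin{proof}
Take $c,C$ from Lemma~\ref{lem:path} for $\cR_*$. Choose $U$ so that $\|\nabla^2F-A\|\le\epsilon$ on $U$, where $4C\epsilon^2\le c/2$. Put $\xi^j=x^j-\tilde x^j$. Let $M,X,\tilde X$ be the maxima over $j\ge k$ of $\|\xi^j\|,\|x^j\|,\|\tilde x^j\|$. We may assume $M>0$.

The difference of the two gradients is within $\epsilon M$ of $A\xi^j$. Also, $\|\xi^{j+1}-\xi^j\|\le\gamma^kL(X+\tilde X)$. By Lemma~\ref{lem:roots}, the linear interpolation of $\{\xi^j\}$ is $\eta$-admissible for $\cR_*$, with
\[
\eta=\epsilon M+\|A\|\gamma^kL(X+\tilde X).
\]
Apply Lemma~\ref{lem:path} before and after an index where $\|\xi^j\|=M$, and let the final index tend to infinity. Since $\xi^j\to0$, we obtain
\begin{equation}\label{pair}
Q(x-\tilde x)\ge cM^2-2C\eta^2\ge\tfrac c2M^2-C'(\gamma^k)^2(X+\tilde X)^2,
\end{equation}
with $C'=4C\|A\|^2L^2$.

The constant sequence $0$ is also a run. Comparing with it in \eqref{pair} gives $\|A\|\|x\|^2\ge cX^2/4$ as soon as $C'(\gamma^k)^2\le c/4$. The same holds for $\tilde x$ and $\tilde X$. Substituting both bounds into \eqref{pair} proves the lemma.
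\end{proof}

For $\alpha>0$, let $\mathcal K_\alpha\triangleq\{k:\min_i|y_i^k|\ge\alpha\|y^k\|\}$.

\begin{lemma}\label{lem:full}
Let the sampling be rich. There is a null set $\mathcal Z_1\supseteq\mathcal Z_0$, depending only on the sampling and the rule, with the following property. If $A\notin\mathcal Z_1$ and $y^0\ne0$, then almost surely on the event $\{x^k\to0\}$ there is $\alpha>0$ with $\sum_{k\in\mathcal K_\alpha}\gamma^k=\infty$.
\end{lemma}
\begin{proof}
\emph{Step 1: the exceptional set.} Let $\Phi(y)\triangleq\EE H_\cS(y)$. This map is positively homogeneous, and $|\Phi_i(y)|\le|y_i|$. The \emph{pattern} of a vector $Y\ne0$ is the list of the signs, in $\{-1,0,1\}$, of $g^TY$ for $g\in\cR_*$. It determines the signs of the entries of $Y$, and the ordered partition of its support into classes $J$ of equal modulus. Let $f_J=\sum_{l\in J}\operatorname{sign}(Y_l)e_l$, let $\cY$ be the span of the $f_J$, and let $\Pi$ be the orthogonal projection onto $\cY$. Note that $Y\in\cY$.

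For $y$ near $Y$, the number $|J\cap\hat\cS|$ depends only on the pool and on the pattern of $Y$. Its mean is positive, since singletons occur. Consequently
\begin{equation}\label{proj}
\Pi\Phi(y)\to\Gamma Y\ \text{ as }y\to Y,\qquad\text{where }\ \Gamma f_J\triangleq\frac{\EE|J\cap\hat\cS|}{|J|}\,f_J.
\end{equation}
The operator $\Gamma$ is positive definite on $\cY$ and depends only on the pattern.

Put $B=A^{-1}$ and $B_\cY=\Pi B|_\cY$. We require, for each pattern and each $i$ outside its support, that:
\begin{itemize}
\item the eigenvalues of $\Gamma^{-1}B_\cY$, which are real, be simple and nonzero;
\item none of its eigenvectors $v$ satisfy $(Bv)_i=0$.
\end{itemize}
The first condition holds for almost every $B_\cY$. In an orthonormal basis containing $e_i$ and a basis of $\cY$, the vector $\Pi Be_i$ and the block $B_\cY$ involve disjoint entries of $B$. Given $B_\cY$, the second condition excludes finitely many hyperplanes for $\Pi Be_i$. There are finitely many patterns, and inversion preserves null sets. So the matrices $A$ that violate a requirement, together with $\mathcal Z_0$, form a null set $\mathcal Z_1$.

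\emph{Step 2: a limit path.} Choose deterministic times $k_j$ with $\sum_j\gamma^{k_j}<\infty$. For $k\ge k_j$, place the point $y^k/\|y^{k_j}\|$ at time $\sum_{l=k_j}^{k-1}\gamma^l$. Let $Y^j$ and $\bar Y^j$ be the linear and the piecewise constant interpolations on $[0,1]$. By \eqref{basic}, for large $j$ the $Y^j$ are uniformly Lipschitz, bounded, and bounded away from zero.

Over the same window, the partial sums of $\gamma^k(P^ky^k-\Phi(y^k))/\|y^{k_j}\|$ form a martingale. By Doob's inequality, its maximal norm has second moment $O(\gamma^{k_j})$. These moments are summable, so the maxima tend to zero almost surely. If $x^k\to0$, then also $B(y^{k+1}-y^k)=-\gamma^k(I+o(1))P^ky^k$. Thus, almost surely on this event, a subsequence of $Y^j$ converges uniformly to a nowhere zero Lipschitz path $Y$, and
\begin{equation}\label{integral}
B\big(Y^j(t')-Y^j(t)\big)=-\int_t^{t'}\Phi(\bar Y^j)+o(1).
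\end{equation}

\emph{Step 3: the path has full support on an interval.} Near a time at which the number of vanishing $g^TY$ is smallest, the pattern of $Y$ is constant. Suppose that some $i$ lies outside its support. By \eqref{proj}, \eqref{integral}, and bounded convergence, on this interval
\[
B_\cY\dot Y=-\Gamma Y,\qquad(B\dot Y)_i=0.
\]
The first equation gives $Y(t)=\sum_la_le^{-\mu_lt}v_l$. Here the $\mu_l$ are distinct and nonzero, the $v_l$ are the eigenvectors of Step 1, and some $a_l\ne0$. The second equation forces $(Bv_l)_i=0$ for that $l$, which was excluded.

Hence all entries of $Y$ are nonzero on an interval. By uniform convergence, for some $\alpha>0$ the step-sizes indexed by $\mathcal K_\alpha$ sum to at least a fixed positive number in infinitely many windows. This proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{th:trap}}\label{app:trap}

We use the notation of Appendix~\ref{app:thr}. Multiply $\Psi$ by a large constant so that three properties hold whenever $\Psi(z)\le4$: inequality \eqref{lyap} is valid, $u+z\ge u/2$ entrywise, and \eqref{mean} is valid at $y=D^{-1/2}(u+z)$. Let $u_{\min}=\min_iu_i>0$. For a small $\lambda\in(0,1)$, define
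\begin{align*}
\mathcal A&\triangleq\big\{A=A^T:\|D^{1/2}AD^{1/2}-B_0-\lambda uu^T\|<\lambda u_{\min}/2\big\},\\
\mathcal C&\triangleq\big\{\rho D^{-1/2}(u+z):\rho>0,\ z\in W,\ \Psi(z)<1\big\}.
\end{align*}
All eigenvalues of $B_0+\lambda uu^T$ have modulus at least $\lambda$. So the matrices in the convex set $\mathcal A$ have index $\nu$ and uniformly bounded inverses. Let $U$ be a ball around $x^*$ on which $\nabla^2F\in\mathcal A$.

\emph{Step 1: one iteration.} Write $D^{1/2}y^k=\rho^k(u+z^k)$ with $z^k\in W$. Put $\Psi_k=\Psi(z^k)$, and let $\tau$ be the first $k$ with $\Psi_k>4$. For $k<\tau$, the vector $d^k\triangleq D^{-1}P^k(u+z^k)$ is bounded and entrywise nonnegative. If $x^k,x^{k+1}\in U$, then
\[
D^{1/2}y^{k+1}=\rho^k\big(u+z^k-\gamma^kB_kd^k\big),
\]
where $B_k=D^{1/2}A_kD^{1/2}$ and $A_k\in\mathcal A$ is the mean Hessian along the step. Since $u^Td^k\ge u_{\min}\|d^k\|$,
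\[
\tfrac12\lambda u_{\min}\|d^k\|\le u^TB_kd^k\le2\lambda\|d^k\|.
\]
Also $\|B_k-B_0\|\le2\lambda$. For small step-sizes it follows that
\begin{gather}
0<\rho^{k+1}\le\rho^k\big(1-\tfrac12\lambda u_{\min}\gamma^k\|d^k\|\big),\label{radial}\\
z^{k+1}=z^k-\gamma^kB_0d^k+O(\lambda\gamma^k).\label{angular}
\end{gather}
The implied constant does not depend on $\lambda$, $F$, or the step-sizes.

We have $\|x^{k+1}-x^k\|\le\gamma^k\rho^k\|d^k\|$. By \eqref{radial}, the steps taken inside $U$ have total length at most $2\rho^0/(\lambda u_{\min})$, and the next step has length $O(\rho^0)$. By induction, if $x^0$ is close enough to $x^*$, the iterates stay in $U$ up to and including time $\tau$.

By \eqref{mean} and $B_0u=0$, the conditional mean of $B_0d^k$ is $B_0(z^k+s\kappa(u_2+z_2^k)m)$, with $s\,n^Tz^k\ge0$. So \eqref{lyap} and \eqref{angular} give, for $k<\tau$,
\[
|\Psi_{k+1}-\Psi_k|\le C\gamma^k,\qquad
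\EE[\Psi_{k+1}-\Psi_k\mid\cS^0,\dots,\cS^{k-1}]\le-\gamma^k\big(2c\Psi_k-C\lambda-C\gamma^k\big),
\]
with $C$ independent of $\lambda$. Fix any $\lambda\in(0,1)$ with $C\lambda\le c/2$. Take $\eta$ so small that \eqref{small} implies $C\gamma^k\le\min\{1,c/2\}$. The conditional drift is then at most $-c\gamma^k$ whenever $1\le\Psi_k\le4$.

\emph{Step 2: the probability of leaving the cone.} Let $M_k$ be the martingale part of $\Psi_{\min\{k,\tau\}}$, with $M_0=0$. Its increments are bounded by $2C\gamma^k$. Suppose that $\tau<\infty$, and let $j-1$ be the last index before $\tau$ with $\Psi_{j-1}<1$. Then $\Psi_j\le2$, and therefore
\begin{equation}\label{excursion}
M_\tau-M_j\ge2+c\sum_{k=j}^{\tau-1}\gamma^k.
\end{equation}
In particular $\sup_k|M_k|\ge1$. Under the first condition in \eqref{small}, Doob's inequality gives $\PP(\tau<\infty)\le4C^2\eta$.

Under the second condition, fix $j$ and put $\theta_j=c\log(j+2)/(2C^2\eta)$. For $k\ge j$ we have $2\theta_j^2C^2(\gamma^k)^2\le\theta_jc\gamma^k$. By Hoeffding's lemma,
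\[
\exp\Big(\theta_j\Big(M_l-M_j-c\sum_{k=j}^{l-1}\gamma^k\Big)\Big),\qquad l\ge j,
\]
is a supermartingale with initial value $1$. The maximal inequality, \eqref{excursion}, and a union bound over $j$ give
\[
\PP(\tau<\infty)\le\sum_{j\ge1}e^{-2\theta_j}=\sum_{j\ge1}(j+2)^{-c/(C^2\eta)}.
\]
In both cases the bound is below $\delta$ for small $\eta$.

\emph{Step 3: convergence.} On $\{\tau=\infty\}$, the norm $\|d^k\|$ is bounded below whenever $\cS^k\ne\emptyset$. By A2 and A3, the step-sizes of these iterations have infinite sum almost surely. So \eqref{radial} gives $y^k\to0$. On $U$ we have $\nabla F(x)=\bar A(x-x^*)$ for some $\bar A\in\mathcal A$ depending on $x$. Hence $x^k\to x^*$.\hfill$\square$

\subsection{Proof of Theorem~\ref{th:parents}}\label{app:parents}

Take $\nu=N-1$ above, and let $A=D^{-1/2}(B_0+\lambda uu^T)D^{-1/2}$. At $\lambda=0$ this matrix is negative semidefinite. Its kernel is spanned by $D^{1/2}u$, which has $N\ge3$ nonzero entries. We can therefore take $\lambda>0$ so small that $Q(\xi)=\xi^TA\xi$ is negative for every $\xi\ne0$ with at most two nonzero entries.

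Let $\phi$ be a smooth convex function with $\phi=0$ on $(-\infty,1]$ and $\phi'=\|A\|$ on $[2,\infty)$. The function
\[
F_0(x)\triangleq\tfrac12Q(x)+\phi(\|x\|^2)
\]
is coercive and has a bounded Hessian. At a stationary point $x\ne0$, put $b=\|x\|^2$. Then $Ax=-2\phi'(b)x$, so $\phi'(b)>0$ and
\[
F_0(x)=\phi(b)-b\phi'(b)\le-\phi'(b)<0.
\]
For small $t>0$, the function $tF_0$ satisfies A1 and $\{t\gamma^k\}$ satisfies \eqref{small}. Theorem~\ref{th:trap} gives a ball of starting points from which the method converges to $0$ with probability at least $1-\delta$. Now set $F(x)=tR^2F_0((x-x^*)/R)$. This dilates and translates all runs, and leaves the Lipschitz constant unchanged. Choose $R$ and $x^*$ so that the image of the ball contains $\mathcal B$. This proves i) and ii).

For iii), fix the pools, and let $Q$ now be the form of $\nabla^2F(x^*)$. Consider two runs in the ball where $F$ is quadratic. Let $\xi^j$, $\Delta y$, and $\Delta H$ be the differences of their iterates, gradients, and update directions. Then
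\[
Q(\xi^{j+1})=Q(\xi^j)-2\gamma^j\Delta y^T\Delta H+(\gamma^j)^2Q(\Delta H).
\]
For $\sigma=1$, Lemma~\ref{lem:roots} gives $\Delta y^T\Delta H\ge0$, and $Q(\Delta H)\le0$ because $\Delta H$ has at most two nonzero entries. For $\sigma=0$, we have $\Delta y^T\Delta H=\|\Delta H\|^2$ and $\gamma^jL<1$. In both cases $Q(\xi^j)$ is nonincreasing.

Let $Z_k$ be the Borel set of points from which the run started at iteration $k$ stays in this ball and converges to $x^*$. Since $Q(e_1)<0$, each line parallel to $e_1$ meets $Z_k$ at most once. So $Z_k$ is null. By A1, $x^k$ is the image of $x^0$ under one of finitely many bi-Lipschitz maps. Hence the set of $x^0$ with $x^k\in Z_k$ for some $k$ is null.\hfill$\square$

\subsection{Proof of Theorem~\ref{th:avoid}}\label{app:avoid}

The exceptional sets below contain all singular symmetric matrices. Nondegenerate stationary points are isolated, hence countable, so it suffices to treat one strict saddle. Place it at $0$, with $F(0)=0$ and Hessian $A$. Let $q>0$ be the smallest probability of a pool of size at most one. Recall that $y^k\ne0$ for all $k$.

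\emph{Case (a).} Take $\mathcal Z=\mathcal Z_1$, and take $U$ and $K$ from Lemma~\ref{lem:two}. Shrink $U$ so that $\|x\|\le2\|A^{-1}\|\|\nabla F(x)\|$ on $U$. Fix a unit vector $v$ with $Q(v)<0$, and $\Lambda>0$ so large that
\begin{equation}\label{Lambda}
Q(\Lambda v+\zeta)<-32K\|A^{-1}\|^2\qquad\text{whenever }\|\zeta\|\le3.
\end{equation}
Fix $k_0$, and let $\mathcal E$ be the event that $x^k\in U$ for all $k\ge k_0$ and $x^k\to0$. We must show that $\PP(\mathcal E)=0$.

Given $\alpha>0$, put $l=\lceil N(\Lambda/\alpha+1)\rceil$. Consider a large $k\in\mathcal K_\alpha$ such that
\begin{equation}\label{good}
\gamma^{k+l}\ge(1-1/l)\gamma^k,\qquad(1+\gamma^kL)^l\le1+1/l.
\end{equation}
Write $y=y^k$. Choose integers $j_i$ within distance $1$ of $\Lambda v_i\|y\|/y_i$, so that $\sum_i|j_i|\le l$. We build two lists of $l$ pools. The first contains $j_i$ copies of $\{i\}$ for each $j_i>0$. The second contains $|j_i|$ copies of $\{i\}$ for each $j_i<0$. Both are padded with empty pools, and each has probability at least $q^l$.

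By \eqref{basic} and \eqref{good}, the gradient stays within $\|y\|/l$ of $y$ along either list. Each update of block $i$ therefore differs from $-\gamma^ky_ie_i$ by at most $2\gamma^k\|y\|/l$. Including the rounding error, the two endpoints satisfy
\[
x-\tilde x=-\gamma^k\|y\|(\Lambda v+\zeta),\qquad\|\zeta\|\le3.
\]
If both endpoints lie in $U$, their norms are at most $4\|A^{-1}\|\|y\|$. By \eqref{Lambda} and Lemma~\ref{lem:two}, no sequence of later pools makes both runs stay in $U$ and converge to $0$. So one of the two does so with probability at most $1/2$, and
\begin{equation}\label{levy}
\PP(\mathcal E\mid\cS^0,\dots,\cS^{k-1})\le1-q^l/2.
\end{equation}

An index violating the first inequality in \eqref{good} has $\gamma^k<l(\gamma^k-\gamma^{k+l})$. The step-sizes of these indices thus sum to at most $l^2\gamma^0$. The second inequality holds for all large $k$. By Lemma~\ref{lem:full}, almost surely on $\mathcal E$ there is an $l$ for which \eqref{levy} holds infinitely often. But by L\'evy's zero--one law, the left side of \eqref{levy} tends to $1$ almost surely on $\mathcal E$. Hence $\PP(\mathcal E)=0$.

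\emph{Case (b).} Let $\mathcal Z$ consist of the symmetric matrices that are singular or have a zero entry. Let $\mathcal G$ be the set of finite products of the matrices $\exp(-tE_iA)$, $t\ge0$. We claim that for each $x\ne0$, some $\Theta\in\mathcal G$ has $Q(\Theta x)<0$.

Suppose not. By the Lie--Trotter formula, $\exp(-tA)$ lies in the closure of $\mathcal G$. So $Q(\exp(-tA)\Theta x)\ge0$ for all $t\ge0$ and $\Theta\in\mathcal G$. The span $V$ of $\mathcal Gx$ is therefore contained in the positive spectral subspace of $A$. It is also invariant under every $E_iA$. Since $Ax\ne0$, it contains some $e_i$. It then contains $E_jAe_i=A_{ji}e_j$ for every $j$, so $V=\R^N$. This is a contradiction.

By compactness of the unit sphere, there are $a>0$ and finitely many such products, one of which satisfies $Q(\Theta x)\le-a\|x\|^2$ for any given $x$. A singleton pool is always kept. Drawing $\{i\}$ until the step-sizes add up to at least $t$ is therefore Euler's scheme for $\dot x=-E_i\nabla F(x)$ over time $t$. Doing this for each factor of $\Theta$ takes $x$ to $\Theta x+o(\|x\|)$, as $x$ and the step-sizes tend to zero.

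It follows that there are a ball $U$ around $0$ and a constant $T$ with this property. Let $K$ be large, put $l_K=\lceil T/\gamma^K\rceil$, and let $K/2\le k\le K-l_K$. From any $x^k\in U\setminus\{0\}$, some list of at most $l_K$ singletons leads to a point where $F<0$.

Along a subsequence, $\gamma^K\log K\to\infty$, so $l_K=o(\log K)$. Split $[K/2,K]$ into intervals of length $l_K$, and condition on the past at the start of each. Along this subsequence,
\[
\PP\big(x^k\in U\text{ and }F(x^k)\ge0\text{ for all }K/2\le k\le K\big)\le(1-q^{l_K})^{\lfloor K/(3l_K)\rfloor}\to0,
\]
because $q^{l_K}=K^{-o(1)}$. By \eqref{basic}, a run converging to $0$ has $F(x^k)\ge0$ for all $k$, and it eventually stays in $U$. Such runs therefore have probability zero.\hfill$\square$

\end{document}
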